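\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ex}[1]{\mathrm{e}^{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{\bf\Large On the Limits of Worst-case Transient Performance in Adaptive Control:\\ Tracking, Oscillations, and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast adaptation pays for accurate tracking with rapid motion of the adaptive parameters, and Closed-loop Reference Models (CRMs) have been proposed to ease this trade-off. We determine the best worst-case trade-off for certainty equivalence control of a first-order plant with known input gain, reference pole $-a$, an unknown matched parameter in $\R^d$ of norm at most $R$, and an arbitrary regressor of norm at most one. Let $\Omega$ bound the L-2 norm of the parameter derivative. Among adaptive laws that store between one and $d-3$ linear combinations of past regressors, the least L-2 tracking error is exactly $R^2/(2a\Omega)$. The classical law and the CRM laws all attain this value. What a CRM gains, for large $\Omega$, is a factor of two in the peak error, and no law in this class gains more. For $d\geq7$ the class contains every rotation invariant law with fewer than $d(d-1)/2$ states. Among all causal laws the least L-2 error is asymptotic to $\frac49\sqrt{d/(2a)}\,R^3/\Omega^2$, and filtered least-squares laws approach it. For $\Omega^2\geq aR^2$ the L-2 trade-off is also found, up to absolute constants, under any bound on the rate of the regressor. The sharp asymptotic constants extend to single-input plants whose states are accessible.
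\end{abstract}

\section{Introduction}

Raising the gain of an adaptive law makes the tracking error smaller and the adaptive parameters more agitated. Many modifications of the basic law have been designed to obtain the first effect without the second. They are usually supported by upper bounds and simulations, and neither can tell whether a modification has moved the trade-off or has only selected another point on it. To decide this, one has to know the best tracking that any adaptive law can deliver for a given amount of parameter motion. In this paper we compute that quantity, in the worst case, for plants with matched uncertainty and known input gain. It turns out to be governed by the number of vectors that the law stores.

In Model Reference Adaptive Control (MRAC) the desired response is generated by an Open-loop Reference Model (ORM) \cite{annbook,ioabook}. A Closed-loop Reference Model (CRM) is obtained by injecting the model following error into that model \cite{lee97,lav12,ste10,gib12,gib13}, possibly after filtering \cite{yuc13}. The injection damps the error that drives adaptation. It also pulls the model toward the plant, so performance must still be judged by the distance between the plant and the ORM.

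Bounds on the transients of adaptive systems go back at least to \cite{krs93,dat94,zan94}. Our starting point is the work of Gibson, Annaswamy and Lavretsky \cite{gib13}. They measure oscillation by the L-2 norm of the parameter derivative, bound this norm for CRM systems, and propose a tuning that contains the peaking of the reference model. In \cite{gib12} the same authors note that a smaller parameter derivative comes with a larger true tracking error. They call this a water-bed effect and illustrate it by simulation. These works leave open whether the effect is necessary and how close a CRM is to the best possible design.

Limits that hold for all controllers are known for other criteria. Examples are the uncertainty that feedback can overcome \cite{xie00}, the time needed to learn under noise \cite{rag10}, and the exact worst-case peak of a scalar discrete-time plant \cite{ho26}. These do not constrain the motion of the parameters. Worst-case optimality of gradient laws for prediction error is established in \cite{has96,ces96}, and controllers whose parameter paths have bounded length are constructed in \cite{ho21}. The cost of limited memory has been studied for regression \cite{sha19} and for convex feasibility \cite{bla24,yu26}. Those results count bits, allow arbitrary encodings, and give growth rates in high dimension. We restrict the form of the memory, and obtain an exact value in each fixed dimension.

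Our main results are summarized in Table~\ref{tab}, with the notation of the abstract. The first is a water-bed law: for every adaptive law that stores at most $d-3$ vectors, in the sense of Definition~\ref{def:mem}, the product of the worst-case L-2 norms of the true tracking error and of the parameter derivative is at least $R^2/(2a)$. Equality holds for the ORM and for every CRM, at every gain. The second is that a CRM with large injection gain halves the peak error of the ORM under fast adaptation, which is optimal in this class. The third is the optimum over all causal laws, which has a different exponent and a sharp constant $4/9$. The table refers to regressors that are restricted only in size. We also find how the L-2 trade-off changes when their rate is bounded.

\begin{table}[h]
\caption{Worst-case errors for a budget $\Omega$ on the parameter derivative, to leading order as $\Omega\to\infty$ ($d\geq4$ fixed)}\label{tab}
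\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l c c}
Adaptive law & L-2 error & Peak error\\ \hline
ORM & $R^2/(2a\Omega)$ & $R^2/(\sqrt{2a}\,\Omega)$\\
Best CRM, and best law storing at most $d-3$ vectors & $R^2/(2a\Omega)$ & $R^2/(2\sqrt{2a}\,\Omega)$\\
Best causal law & $\frac49\sqrt{d/(2a)}\,R^3/\Omega^2$ & $\frac49\sqrt d\,R^3/\Omega^2$\\ \hline
\end{tabular}
\end{table}

The water-bed law also applies to Combined/composite MRAC (CMRAC) \cite{dua89,slo89,lav09} with scalar gains, for which improved transients were conjectured in \cite{lav09}. For $d\geq7$ it applies to every rotation invariant law with fewer than $d(d-1)/2$ states, however nonlinear. Since $d(d+1)/2+3d+2$ states suffice to escape it, the order that such a law needs is $d^2/2+O(d)$.

Section II sets up the scalar problem and evaluates the ORM and CRM systems. Section III proves the water-bed law. Section IV finds the optimum over all causal laws, and Section V treats regressors of bounded rate. Section VI covers plants of higher order. Section VII applies the results to composite control and other adaptive systems.

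\section{CRM-Based Adaptive Control of Scalar Plants}

Throughout, $|\cdot|$ is the Euclidean norm, $\norm{\cdot}_p$ is the norm of $L_p[0,\infty)$, and $*$ is causal convolution. Functions on a finite interval are extended by zero, and transfer functions act with zero initial state. Consider the plant and control input
\begin{equation}\label{plant}
\dot x=-ax+u-y,\qquad y=\theta^{*T}\phi(t),\qquad u=r+\theta^T\phi .
\end{equation}
Here $a>0$ is known and includes any fixed linear feedback, $r$ is a fixed continuous reference input, $\phi(t)\in\R^d$ is a measured regressor, and $\theta^*$ is unknown. The ORM is $\dot x_m^o=-ax_m^o+r$ with $x_m^o(0)=x(0)$. The true tracking error $e^o=x-x_m^o$ satisfies
\begin{equation}\label{err}
\dot e^o=-ae^o+w,\qquad e^o(0)=0,\qquad w=\theta^T\phi-y .
\end{equation}
Fix $R>0$. The pair $(\theta^*,\phi)$ is called \emph{admissible} if $|\theta^*|\leq R$, $\phi$ is locally Lipschitz, and $|\phi(t)|\leq1$ for all $t$. No excitation is assumed.

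\subsection{Measures of Transient Performance}

\begin{defn}\label{def:law}
An \emph{adaptive law} assigns to each admissible pair a locally absolutely continuous function $\theta$ with $\theta(0)=0$. The assignment is causal: the restriction of $\theta$ to $[0,t]$ depends only on the restrictions of $\phi$ and $y$ to $[0,t]$.
\end{defn}

Every deterministic causal rule that computes such a $\theta$ from $x$, $\phi$ and $r$, and gives a well-posed closed loop, is an adaptive law in this sense. With suprema taken over admissible pairs, we associate with a law the numbers
\[
E=\sup\norm{e^o}_2,\qquad M=\sup\norm{e^o}_\infty,\qquad D=\sup\norm{\dot\theta}_2 .
\]
They measure tracking, peaking and, following \cite{gib13}, oscillation. For a budget $\Omega>0$, let $E_*(\Omega)$ and $M_*(\Omega)$ be the infima of $E$ and $M$ over all laws with $D\leq\Omega$. The budget defines a rate of adaptation, which we denote by
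\[
\kappa\triangleq\Omega^2/R^2 .
\]

\begin{rem}
The regressor is treated as an external signal. This is the situation in a linear plant where $\phi$ consists of $d$ further states, each steered by its own reference input and coupled to $x$ through an unknown coefficient. The upper bounds below also apply to a regressor that depends on $x$, as long as it remains admissible. The lower bounds use the freedom to select $\phi$, and make no claim about one prescribed regressor such as $(x,r)$.
\end{rem}

\subsection{Transient Performance of ORM and CRM Systems}

The CRM adaptive system is
\begin{align}
\dot x_m&=-ax_m+r+\ell e,\qquad e=x-x_m,\qquad e(0)=0,\label{crm}\\
\dot\theta&=-\gamma e\phi,\label{update}
\end{align}
with $\gamma>0$ and $\ell\geq0$. The sign of $\ell$ is opposite to that in \cite{gib13}, and $\ell=0$ gives the ORM system. We write $\lambda=a+\ell$, so that $\dot e=-\lambda e+w$.

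\begin{thm}\label{thm:crm}
For all $d\geq1$, $\gamma>0$ and $\ell\geq0$, the law \eqref{crm}, \eqref{update} satisfies
\begin{equation}\label{crmvals}
D=R\sqrt{\frac{\gamma}{2\lambda}},\qquad ED=\frac{R^2}{2a},\qquad MD\leq\frac{R^2}{2\sqrt{2a}}\Big(1+\frac a\lambda\Big).
\end{equation}
If $\ell=0$, then $MD\to R^2/\sqrt{2a}$ as $\gamma\to\infty$.
\end{thm}

\begin{proof}
The usual Lyapunov calculation gives
\begin{equation}\label{energy}
\gamma e(t)^2+|\theta(t)-\theta^*|^2+2\gamma\lambda\int_0^te^2=|\theta^*|^2 .
\end{equation}
Hence $\norm e_2\leq R/\sqrt{2\gamma\lambda}$. We have $\norm{\dot\theta}_2\leq\gamma\norm e_2$, and $e^o=\frac{s+\lambda}{s+a}e$ gives $\norm{e^o}_2\leq(\lambda/a)\norm e_2$.

To see that both bounds are sharp, take $|\theta^*|=R$ and $\phi\equiv\epsilon\theta^*/R$ with $0<\epsilon\leq1$. Then $\ddot e+\lambda\dot e+\gamma\epsilon^2e=0$ and $\dot e(0)=-\epsilon R$, so that $\norm e_2^2=R^2/(2\gamma\lambda)$ and $\norm{\dot e}_2^2=\epsilon^2R^2/(2\lambda)$. The choice $\epsilon=1$ gives the value of $D$. Since $e^o-\frac\lambda ae=-\frac{\ell}{a(s+a)}\dot e$, the limit $\epsilon\to0$ gives the value of $E$.

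Next, $e^o=e+\frac{\ell}{s+a}e$. The Cauchy--Schwarz inequality and \eqref{energy} yield
\[
|e^o(t)|\leq|e(t)|+\frac{\ell}{\sqrt{2a}}\Big(\int_0^te^2\Big)^{1/2}\leq\Big(1+\frac{\ell^2}{4a\lambda}\Big)^{1/2}\frac R{\sqrt\gamma}=\frac{(\lambda+a)R}{2\sqrt{a\lambda\gamma}},
\]
which is the bound on $M$. For $\ell=0$ and $\epsilon=1$, the first extremum of $e^o=e$ has size $(1+o(1))R/\sqrt\gamma$. This proves the last statement.
\end{proof}

\begin{rem}
All CRM systems lie on one hyperbola in the $(D,E)$ plane. For instance, the tuning $\gamma=\ell\to\infty$ of \cite{gib13} approaches the point occupied by the ORM with $\gamma=a$. The two designs differ in their damping, but $D$ does not distinguish a fast monotone movement from ringing of the same energy. We show next that the hyperbola is a limit for a much larger class of laws.
\end{rem}

\section{A Water-Bed Law for Adaptive Systems}

\subsection{The Memory of an Adaptive Law}

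\begin{defn}\label{def:mem}
An adaptive law has \emph{memory $k$} if there are subspaces $S(t)\subset\R^d$ of dimension at most $k$, depending causally on $(\phi,y)$, such that $S(0)\subset\R\phi(0)$, $\theta(t)\in S(t)$, and
\begin{equation}\label{mem}
S(t)\subset S(t')+\spn\phi([t',t])\qquad\text{for all }0\leq t'\leq t .
\end{equation}
The infima of $E$ and $M$ over laws with memory $k$ and $D\leq\Omega$ are denoted $E_k(\Omega)$ and $M_k(\Omega)$.
\end{defn}

Such a law keeps $k$ vectors and may combine them with incoming regressors. The coefficients are unrestricted, and may be computed from the entire past. The following test shows that \eqref{update} has memory one.

\begin{lem}\label{lem:filter}
Suppose that $\theta(t)\in\spn\{v_1(t),\dots,v_k(t)\}$, where $v_i(0)=0$ and
$\dot v_i=\sum_j\alpha_{ij}(t)v_j+\alpha_i(t)\phi$, with scalar coefficients that are locally integrable and depend causally on $(\phi,y)$. Then the law has memory $k$.
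\end{lem}

\begin{proof}
Let $S(t)$ be the span of the $v_i(t)$, and let $W$ be the right side of \eqref{mem}. On $[t',t]$ the projections of the $v_i$ on $W^\perp$ solve a homogeneous linear system with zero initial state. They therefore vanish.
\end{proof}

\subsection{Bounds on the Control Error}

The lower bounds rest on the fact that a law with small memory always has a direction about which it has retained nothing.

\begin{lem}\label{lem:dir}
Let $W\subset\R^d$ be a subspace of dimension at most $d-2$, and let $|c|\leq\dist(\theta^*,W)$. There is a unit vector $n\perp W$ with $n^T\theta^*=c$. It satisfies $\dist(\theta^*,W+\R n)^2=\dist(\theta^*,W)^2-c^2$.
\end{lem}

\begin{proof}
The unit sphere of $W^\perp$ is connected, and $n^T\theta^*$ takes the values $\pm\dist(\theta^*,W)$ on it. The identity is Pythagoras' theorem.
\end{proof}

We now turn the regressor continually toward such directions. The regressor is built step by step against the given law, in the manner of the resisting oracles of optimization theory \cite{nem83}. The particular recursion used here reduces any nonlinear law of small memory to a scalar linear system, and this is what makes an exact constant possible.

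\begin{lem}\label{lem:key}
Consider a law with memory $k\leq d-3$ and $D\leq\Omega$. Let $\beta=2\kappa$, $\tau>0$ and $f\in L_2[0,\tau]$, and set
\[
f_\beta(t)=\beta\int_t^\tau\ex{-\beta(t'-t)}f(t')\,dt',\qquad 0\leq t\leq\tau .
\]
Then, with the supremum taken over admissible pairs,
\begin{equation}\label{key}
\sup\int_0^\tau fw\,dt\ \geq\ \frac{R^2}{2\Omega}\norm{f_\beta}_2 .
\end{equation}
\end{lem}

\begin{proof}
We may assume $f_\beta\neq0$. Put $\nu=Rf_\beta/\norm{f_\beta}_2$ and fix any $\theta^*$ with $|\theta^*|=R$. For an integer $N\geq1$ let $h=\tau/N$, $t_j=jh$, $\alpha=\ex{-\beta h}$, $\sigma=\sqrt{1-\alpha^2}$, and
\[
c_j=\frac{\sqrt{2\beta}}{\sigma}\int_{t_j}^{t_{j+1}}\ex{-\beta(t_{j+1}-t)}\nu(t)\,dt,\qquad 0\leq j<N .
\]
By Cauchy--Schwarz, $c_j^2\leq\int_{t_j}^{t_{j+1}}\nu^2$. Hence $\sum_jc_j^2\leq R^2$.

\emph{Construction of the regressor.} Let $\phi(0)=0$, and suppose that $\phi$ has been defined on $[0,t_j]$. By causality this determines $\theta(t_j)$ and the subspace $W_j=S(t_j)+\R\phi(t_j)$, whose dimension is at most $d-2$. Assume inductively that
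\begin{equation}\label{ind}
\dist(\theta^*,W_j)^2\geq R^2-\sum_{i<j}c_i^2 .
\end{equation}
This holds for $j=0$ because $W_0=\{0\}$. The right side is at least $c_j^2$, so Lemma~\ref{lem:dir} provides a unit vector $n_j\perp W_j$ with $n_j^T\theta^*=-c_j$. Define
\begin{equation}\label{recur}
\phi(t_{j+1})=\alpha\phi(t_j)+\sigma n_j,
\end{equation}
and interpolate linearly on $[t_j,t_{j+1}]$. By \eqref{mem}, $W_{j+1}\subset W_j+\R n_j$, and so \eqref{ind} holds for $j+1$. After time $\tau$ the regressor is held constant. Since $|\phi(t_{j+1})|^2=\alpha^2|\phi(t_j)|^2+\sigma^2$, the resulting pair is admissible.

\emph{Reduction to a linear system.} Because $\theta(t_j)\in W_j$, we have $n_j^T\theta(t_j)=0$. Therefore \eqref{recur} gives
\begin{equation}\label{wrec}
w(t_{j+1})=\alpha w(t_j)+\sigma c_j+\int_{t_j}^{t_{j+1}}\phi(t_{j+1})^T\dot\theta(t)\,dt .
\end{equation}
On $[t_j,t_{j+1})$ let $\mu(t)=\ex{\beta(t_{j+1}-t)}\phi(t_{j+1})^T\dot\theta(t)$, so that $\norm\mu_2\leq\ex{\beta h}\Omega$. Let $v$ solve
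\begin{equation}\label{vode}
\dot v=-\beta v+\sqrt{2\beta}\,\nu+\mu,\qquad v(0)=0 .
\end{equation}
The samples $v(t_j)$ obey the recursion \eqref{wrec}, and $w(0)=0$. Hence $v(t_j)=w(t_j)$ for all $j$.

Within one step, $\theta$ changes by at most $\Omega\sqrt h$ and $\phi$ by at most $1-\alpha+\sigma=O(\sqrt h)$. Also $|\theta-\theta^*|\leq R+\Omega\sqrt\tau$ on $[0,\tau]$. Thus $w$ changes by $O(\sqrt h)$ within a step. So does $v$, since $\norm{\dot v}_2\leq2\norm{\sqrt{2\beta}\nu+\mu}_2$. It follows that $|w-v|=O(\sqrt h)$ on $[0,\tau]$, with a constant independent of $N$.

\emph{Conclusion.} Solving \eqref{vode} and exchanging the order of integration,
\[
\int_0^\tau fv\,dt=\frac1\beta\int_0^\tau f_\beta\big(\sqrt{2\beta}\,\nu+\mu\big)dt\geq\frac{\sqrt{2\beta}R-\ex{\beta h}\Omega}{\beta}\norm{f_\beta}_2 .
\]
Now $\sqrt{2\beta}R=2\Omega$ and $\Omega/\beta=R^2/(2\Omega)$. Letting $N\to\infty$ proves \eqref{key}.
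\end{proof}

\subsection{Bounds on Tracking and Peaking}

The first main result follows by choosing $f$.

\begin{thm}\label{thm:water}
Let $1\leq k\leq d-3$. For every $\Omega>0$,
\begin{equation}\label{water}
E_k(\Omega)=\frac{R^2}{2a\Omega},
\end{equation}
and the infimum is attained by \eqref{crm}, \eqref{update} with any $\ell\geq0$ and $\gamma=2\lambda\kappa$. Moreover,
\begin{equation}\label{peak}
\Big(1+\frac a{2\kappa}\Big)^{-1/2}\frac{R^2}{2\sqrt{2a}\,\Omega}\leq M_k(\Omega)\leq\frac{R^2}{2\sqrt{2a}\,\Omega}.
\end{equation}
\end{thm}

\begin{proof}
The CRM law with $\gamma=2\lambda\kappa$ has memory one and $D=\Omega$. Theorem~\ref{thm:crm} gives both upper bounds, the second on letting $\ell\to\infty$.

For the lower bound in \eqref{water}, take $f(t)=(1-\ex{-a(\tau-t)})/(a\sqrt\tau)$ in Lemma~\ref{lem:key}. By \eqref{err},
\[
\int_0^\tau fw\,dt=\frac1{\sqrt\tau}\int_0^\tau e^o\,dt\leq E .
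\]
The quantity $a\sqrt\tau f_\beta(t)$ depends only on $\tau-t$, lies in $[0,1]$, and tends to one as $\tau-t\to\infty$. Hence $\norm{f_\beta}_2\to1/a$ as $\tau\to\infty$, and $E\geq R^2/(2a\Omega)$.

For \eqref{peak}, take $f(t)=\ex{-a(\tau-t)}$, so that $\int_0^\tau fw\,dt=e^o(\tau)\leq M$. As $\tau\to\infty$, $\norm{f_\beta}_2^2$ tends to the squared $H_2$ norm of $\beta/((s+a)(s+\beta))$. This equals $1/(2a(1+a/\beta))$.
\end{proof}

\begin{rem}
Theorems~\ref{thm:crm} and~\ref{thm:water} identify what closing the reference model achieves in these measures. At equal $D$ it leaves $E$ unchanged, and the ORM is already optimal for $E$ among laws of memory $d-3$. As $\Omega\to\infty$ and $\ell\to\infty$ it halves the peak $M$, and no law of memory $d-3$ does better.
\end{rem}

\section{The Optimal Trade-off Among All Adaptive Laws}

\subsection{Bounds for Causal Laws}

We now remove the restriction on memory. The lower bound uses a train of pulses. The choice of signs along orthogonal directions in the next lemma is a familiar device in online learning and convex body chasing \cite{ces96,fri93}.

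\begin{lem}\label{lem:pulse}
Let $\pi:[0,T]\to[0,1]$ be Lipschitz with $\pi(0)=\pi(T)=0$, and let $B(t)=\int_t^T\pi$. Let $N\geq1$ be an integer, and assume either that $N\leq d$ or that the law has memory $d-2$. Then there are $\theta^*$ with $|\theta^*|=R$ and unit vectors $n_0,\dots,n_{N-1}$ with the following property. If $\phi(t)=\pi(t-jT)n_j$ on $[jT,(j+1)T]$ and $\phi=0$ after $NT$, then
\begin{equation}\label{pulse}
-\int_0^{NT}w\,dt\ \geq\ \sqrt N\,RB(0)-\min\big\{\sqrt N\norm B_2\norm{\dot\theta}_2,\ B(0)\norm{\dot\theta}_1\big\}.
\end{equation}
\end{lem}

\begin{proof}
We arrange that $n_j^T\theta^*=R/\sqrt N$ and $n_j^T\theta(jT)\leq0$ for every $j$.

Suppose $N\leq d$. Let $n_j$ be the $(j+1)$th coordinate vector up to sign, and let $\theta^*=(R/\sqrt N)\sum_jn_j$. Then $y$ does not depend on the signs, so $\theta(jT)$ depends only on $n_0,\dots,n_{j-1}$. The signs can therefore be chosen in turn to give $n_j^T\theta(jT)\leq0$.

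Suppose instead that the law has memory $d-2$. Fix $\theta^*$ and apply Lemma~\ref{lem:dir} in turn, with $W=S(jT)$ and $c=R/\sqrt N$. This is possible because \eqref{mem} gives $\dist(\theta^*,S(jT))^2\geq(1-j/N)R^2$ by induction.

In both cases, writing $\theta(jT+t)=\theta(jT)+\int_0^t\dot\theta(jT+t')dt'$ gives
\[
-\int_{jT}^{(j+1)T}w\,dt\geq\frac{RB(0)}{\sqrt N}-\int_0^TB(t)\,|\dot\theta(jT+t)|\,dt .
\]
Sum over $j$, and use either Cauchy--Schwarz or $B\leq B(0)$.
\end{proof}

If $w$ vanishes after time $\tau$, then \eqref{err} gives $\int_0^\tau w=e^o(\tau)+a\int_0^\tau e^o$ and $e^o(\tau)^2=2a\int_\tau^\infty(e^o)^2$. Consequently
\begin{equation}\label{conv}
\Big|\int_0^\tau w\,dt\Big|\leq\sqrt{2a+a^2\tau}\,\norm{e^o}_2,\qquad\Big|\int_0^\tau w\,dt\Big|\leq(1+a\tau)\norm{e^o}_\infty .
\end{equation}

For the upper bound we separate learning from moving. Let $W(t)=\spn\phi([0,t))$, and let $\hat\theta(t)$ be the orthogonal projection of $\theta^*$ on $W(t)$. This is the vector of least norm that fits the past data, so it is causal. The subspace $W$ grows just after times $0\leq t_1<t_2<\cdots$, at most $d$ in number. The jumps $\Delta_i=\hat\theta(t_i+)-\hat\theta(t_i)$ satisfy $\Delta_i\perp W(t_i)$ and are mutually orthogonal. Hence $\sum|\Delta_i|^2\leq R^2$ and $\sum|\Delta_i|\leq\sqrt dR$.

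Given a locally absolutely continuous $q\in L_1$ with $q(0)=1$ and $\dot q\in L_2$, define the adaptive law
\begin{equation}\label{ideal}
\theta(t)=(-\dot q*\hat\theta)(t)=\sum_{t_i<t}\big(1-q(t-t_i)\big)\Delta_i .
\end{equation}
By continuity, $\phi(t)\in W(t)$ for $t>0$, and so $\hat\theta^T\phi=y$. Therefore
\begin{equation}\label{idealb}
w(t)=-\sum_{t_i<t}q(t-t_i)\,\phi(t)^T\Delta_i,\qquad\norm w_1\leq\sqrt d\,R\norm q_1,\qquad\norm{\dot\theta}_2\leq R\norm{\dot q}_2 ,
\end{equation}
where the last bound uses the orthogonality of the jumps. This leads to the second main result.

\begin{thm}\label{thm:all}
Let $K=4\sqrt d\,R^3/(9\Omega^2)$. For every $d\geq1$ and $\Omega>0$,
\begin{equation}\label{all}
\Big(1+\frac{2ad}{3\kappa}\Big)^{-1/2}\frac K{\sqrt{2a}}\leq E_*(\Omega)\leq\frac K{\sqrt{2a}},\qquad
\Big(1+\frac{4ad}{3\kappa}\Big)^{-1}K\leq M_*(\Omega)\leq K .
\end{equation}
\end{thm}

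\begin{proof}
Let $T=4/(3\kappa)$. In \eqref{ideal} use
\begin{equation}\label{qstar}
q(t)=\big(\max\{1-t/T,0\}\big)^2 .
\end{equation}
Then $\norm{\dot q}_2^2=\kappa$ and $\norm q_1=4/(9\kappa)$, so \eqref{idealb} gives $D\leq\Omega$ and $\norm w_1\leq K$. The upper bounds follow from \eqref{err} and Young's inequality.

Conversely, take any law with $D\leq\Omega$. Apply Lemma~\ref{lem:pulse} with $N=d$ and the same $T$, and let $\pi$ increase to one on $(0,T)$. Then $B(0)\to T$ and $\norm B_2^2\to T^3/3$. The right side of \eqref{pulse} is at least $\sqrt d\,(RB(0)-\Omega\norm B_2)$, which tends to
\[
\sqrt d\,RT\big(1-\sqrt{\kappa T/3}\big)=\sqrt d\,RT/3=K .
\]
Now use \eqref{conv} with $\tau=dT$.
\end{proof}

\begin{rem}
The ratio of $R^2/(2a\Omega)$ to $K/\sqrt{2a}$ is $\frac98\sqrt{2\kappa/(ad)}$. Thus ORM and CRM systems miss the optimum by an unbounded factor as $\Omega\to\infty$, in every dimension. So do all laws of memory $d-3$.
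\end{rem}

\subsection{A Realization Without Differentiation}

The law \eqref{ideal} uses $y$, which involves $\dot x$, and it tests linear dependence exactly. Neither feature is needed. We replace $\hat\theta$ by a standard least-squares estimate \cite{ioabook}, driven by the CRM error $e$ of \eqref{crm}:
\begin{equation}\label{ls}
\begin{aligned}
\dot\psi&=\lambda(\phi-\psi),&\dot\chi&=\lambda(\theta^T\phi-\chi),&\varepsilon&=\psi^T\hat\theta-\chi+\lambda e,\\
\dot{\hat\theta}&=-P\psi\varepsilon,&\dot P&=-P\psi\psi^TP,&\theta&=-\dot q*\hat\theta .
\end{aligned}
\end{equation}
Here $P(0)=\gamma I$, and $\psi$, $\chi$ and $\hat\theta$ start at zero. The function $q$ is a finite linear combination of decaying exponentials with $q(0)=1$, so the controller has finite order. We also allow a disturbance.

\begin{thm}\label{thm:ls}
In \eqref{plant} let $y=\theta^{*T}\phi+\xi$, where $(\theta^*,\phi)$ is admissible and $\xi\in L_2$. Put $\bar R=(R^2+\gamma\norm\xi_2^2)^{1/2}$. Then the system \eqref{crm}, \eqref{ls} satisfies
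\begin{equation}\label{lsb}
\norm{\dot\theta}_2\leq\bar R\norm{\dot q}_2,\qquad
\norm{e^o}_2\leq\bar R\left[\sqrt{\frac d{2a}}\Big(\norm q_1+\frac1\lambda\Big)+\frac1{a\sqrt\gamma}\right].
\end{equation}
For $\xi=0$, the infimum of $E$ over such laws with $D\leq\Omega$ is at most $K/\sqrt{2a}$.
\end{thm}

\begin{proof}
Since $\lambda e=\frac\lambda{s+\lambda}w$, we have $\chi-\lambda e=\frac\lambda{s+\lambda}y$. Hence $\varepsilon=\psi^T(\hat\theta-\theta^*)-\xi_f$, where $\xi_f=\frac\lambda{s+\lambda}\xi$. Also $|\psi|\leq1$ and $P^{-1}=\gamma^{-1}I+\int_0^t\psi\psi^T$, so the solution exists for all time. The function $V=(\hat\theta-\theta^*)^TP^{-1}(\hat\theta-\theta^*)$ satisfies $\dot V=\xi_f^2-\varepsilon^2$. Integrating this equation and the equation for $P$,
\begin{equation}\label{lsid}
\gamma\norm\varepsilon_2^2\leq\bar R^2,\qquad\int_0^\infty P\psi\psi^TP\,dt\leq\gamma I .
\end{equation}
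For any unit vector $n$, Cauchy--Schwarz applied to $\dot\theta=\dot q*(P\psi\varepsilon)$ gives
\[
(n^T\dot\theta(t))^2\leq\norm{n^TP\psi}_2^2\,(\dot q^2*\varepsilon^2)(t)\leq\gamma\,(\dot q^2*\varepsilon^2)(t).
\]
Maximizing over $n$ and integrating in $t$ proves the first bound. Taking the trace in \eqref{lsid} gives $\norm{\dot{\hat\theta}}_1\leq\norm{P\psi}_2\norm\varepsilon_2\leq\sqrt d\,\bar R$.

Differentiation gives $\dot\varepsilon+\lambda\varepsilon=\lambda(\hat\theta^T\phi-y)+\psi^T\dot{\hat\theta}$ with $\varepsilon(0)=0$. Integration by parts gives $\theta=\hat\theta-q*\dot{\hat\theta}$. Therefore
\[
w=(\varepsilon+\dot\varepsilon/\lambda)-\psi^T\dot{\hat\theta}/\lambda-\phi^T(q*\dot{\hat\theta}).
\]
Since $\lambda\geq a$, the first term contributes at most $\norm\varepsilon_2/a$ to $\norm{e^o}_2$. The other two have total $L_1$ norm at most $\sqrt d\,\bar R(1/\lambda+\norm q_1)$. Young's inequality completes the proof of \eqref{lsb}.

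For the last statement, write \eqref{qstar} as $Q(\ex{-t})$, where $Q\in C^1[0,1]$, $Q(0)=0$ and $Q(1)=1$. The Bernstein polynomials $Q_j$ of $Q$ have the same end values and converge to $Q$ in $C^1$. Thus $q_j(t)=Q_j(\ex{-t})$ satisfies $\norm{q_j}_1\norm{\dot q_j}_2^2\to4/9$. This product is unchanged by scaling time, so we may arrange $\norm{\dot q_j}_2^2=\kappa$. Let $j,\lambda,\gamma\to\infty$ in \eqref{lsb}.
\end{proof}

\begin{rem}
The first-order filter $\dot\theta=2\kappa(\hat\theta-\theta)$, for which $q(t)=\ex{-2\kappa t}$, already gives $1/2$ in place of $4/9$. If $\norm\xi_2\leq\xi_0$, the choice $\gamma=R^2/\xi_0^2$ gives $\bar R\leq\sqrt2R$, and the last term of \eqref{lsb} is at most $\sqrt2\,\xi_0/a$. A worst-case error of $\xi_0/a$ is unavoidable, as the case $\phi=0$ shows.
\end{rem}

\section{Effect of the Rate of the Regressor}

The regressors in Lemma~\ref{lem:key} change very quickly. To see how much this matters, we now require also that $|\dot\phi|\leq\omega$ almost everywhere, where $0<\omega\leq\infty$. In this section $E$ and $D$ are suprema over these pairs only, and the optimal errors are denoted $E_k^\omega(\Omega)$ and $E_*^\omega(\Omega)$. We write $\asymp$ for equality up to absolute constants, and $c$, $C$ for positive absolute constants.

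\begin{thm}\label{thm:rate}
Let $\kappa\geq a$ and $\bar\omega=\min\{\omega,\kappa\}$. Then
\begin{align}
E_k^\omega(\Omega)&\asymp\frac R{\kappa^{3/2}}\Big(1+\frac{\bar\omega}a\Big),\qquad 2\leq k\leq d-2,\label{rate1}\\
E_*^\omega(\Omega)&\asymp\frac R{\kappa^{3/2}}\Big(1+\frac{\bar\omega}a\min\Big\{1,\sqrt{\frac{ad}\kappa}\Big\}\Big),\qquad d\geq1.\label{rate2}
\end{align}
If $d\geq4$, then $E_{d-1}^\omega(\Omega)\asymp E_*^\omega(\Omega)$.
\end{thm}

\begin{proof}
\emph{Lower bounds.} Let $T=1/(4\kappa)$, so that $\Omega\sqrt T=R/2$ and $aT\leq1/4$. Take $|\theta^*|=R$ and $\phi\equiv\theta^*/R$. On $[0,T]$ we have $|\theta|\leq R/2$, hence $w\leq-R/2$ and $|e^o(t)|\geq\ex{-1/4}Rt/2$. Thus $E\geq cR\kappa^{-3/2}$ for every law with $D\leq\Omega$.

Next apply Lemma~\ref{lem:pulse} to the triangular pulse with slopes $\pm\bar\omega$. Its height is at most $1/8$, and $B(0)=\bar\omega T^2/4$, $\norm B_2\leq\sqrt TB(0)$. Hence $|\int w|\geq\sqrt NR\bar\omega T^2/8$. Take $N=\lceil\kappa/a\rceil$ for a law of memory $d-2$, and $N=\min\{d,\lceil\kappa/a\rceil\}$ for a general law. In both cases $aNT\leq1/2$, and \eqref{conv} gives $E\geq cR\bar\omega\kappa^{-2}\sqrt{N/a}$. These are the second terms of \eqref{rate1} and \eqref{rate2}.

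\emph{A law with memory two.} If $\omega\geq\kappa$, the upper bound in \eqref{rate1} follows from Theorem~\ref{thm:crm}. Otherwise let $\rho=\kappa/4$, $\delta=\omega/\rho<4$ and $m=(|\phi|^2+\delta^2)^{1/2}$. With $e=x-x_m$, and with $e$, $\vartheta$ and $\zeta$ starting at zero, use
\begin{equation}\label{lead}
\dot x_m=-ax_m+r+\rho e+\phi^T\zeta,\qquad\dot\vartheta=-\frac{\rho^2e\phi}{m^2},\qquad\dot\zeta=-\rho\zeta+\dot\vartheta,\qquad\theta=\vartheta+\zeta .
\end{equation}
This law has memory two by Lemma~\ref{lem:filter}. It gives $\dot e=-(a+\rho)e+(\vartheta-\theta^*)^T\phi$. Let $z=e/m$ and $V=z^2+|\vartheta-\theta^*|^2/\rho^2$. Since $|\dot m|/m\leq\omega/(2\delta)=\rho/2$, we obtain $\dot V\leq-\rho z^2$. Hence
\[
\norm z_2\leq R\rho^{-3/2},\qquad\norm\zeta_2\leq\rho\norm z_2,\qquad\norm{\dot\theta}_2\leq2\norm{\dot\vartheta}_2\leq2\rho^2\norm z_2\leq\Omega .
\]
Put $v=\phi^T\zeta$. Then $e^o=e+\frac1{s+a}(\rho e+v)$, and differentiating $v$ shows that
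\[
\rho e+v=-\dot v/\rho+\dot\phi^T\zeta/\rho+\rho\delta^2z/m .
\]
It follows that $\norm{e^o}_2\leq(\sqrt{17}+1+2\omega/a)\norm z_2$. This proves \eqref{rate1}. The construction works for all $d$, so it also proves \eqref{rate2} when $ad\geq\kappa$.

\emph{A law with full memory.} Use \eqref{ideal} with $q(t)=(1-\rho t)\ex{-\rho t}$ and $\rho=\kappa/4$. Then $\norm{\dot q}_2^2=5\rho/4\leq\kappa$, so $D\leq\Omega$. In \eqref{idealb} split $\phi(t)$ into $\phi(t_i)$ and $\phi(t)-\phi(t_i)$. If $t_i>0$, then $\phi(t_i)\in W(t_i)$ is orthogonal to $\Delta_i$. The first part of $w$ is therefore $q(t)$ times a constant of size at most $R$. As $q$ has Laplace transform $s/(s+\rho)^2$, this part contributes at most $R\rho^{-3/2}/2$ to $\norm{e^o}_2$. The second part has $L_1$ norm at most
\[
\sqrt d\,R\int_0^\infty|q(t)|\min\{2,\omega t\}\,dt\leq C\sqrt d\,R\bar\omega\kappa^{-2}.
\]
Thus $E\leq CR(\kappa^{-3/2}+\sqrt{d/a}\,\bar\omega\kappa^{-2})$, which completes \eqref{rate2}.

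Finally, this law has memory $d-1$ when $d\geq4$. Take $S(t)=W(t)$ as long as $W(t)\neq\R^d$. Afterwards $\hat\theta=\theta^*$, and we let $S(t)$ be spanned by $\theta^*$ and the two vector states of the filter from $\hat\theta$ to $\theta$. If $W(t')\neq\R^d$, the right side of \eqref{mem} contains $W(t)$ and hence $S(t)$. Otherwise the filter has the constant input $\theta^*$ after $t'$, and $S(t)\subset S(t')$.
\end{proof}

\begin{rem}
Formula \eqref{rate1} is \eqref{rate2} with $d=\infty$. Up to constants, a law that stores $d-2$ vectors gains nothing from the finite dimension of the uncertainty, while a law that stores $d-1$ vectors can obtain the whole gain. Regressors whose rate equals the adaptation rate $\kappa$ suffice for the water-bed law up to a constant. For much slower regressors it can be beaten with two vectors. The law \eqref{lead} that does so is related to proportional-integral adaptation \cite{lan11} and to the filtered injection of \cite{yuc13}.
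\end{rem}

If oscillation is measured by the length of the parameter path, small memory is costly even for arbitrarily slow regressors.

\begin{cor}
Fix any $\omega>0$, and let $L=\sup\norm{\dot\theta}_1$ over the pairs of this section. The least value of $L$ among laws with $E<\infty$ is $\sqrt d\,R$. Every law with memory $d-2$ and $E<\infty$ has $L=\infty$.
\end{cor}

\begin{proof}
Let $E<\infty$. In Lemma~\ref{lem:pulse} use the symmetric triangular pulse of height one and duration $T\geq2/\omega$. By \eqref{pulse} and \eqref{conv}, $(T/2)(\sqrt NR-L)\leq\sqrt{2a+a^2NT}\,E$. Letting $T\to\infty$ gives $L\geq\sqrt NR$. We may take $N=d$ for any law, and any $N$ for a law of memory $d-2$. The law \eqref{ideal}, \eqref{qstar} has $\norm{\dot\theta}_1\leq\sum|\Delta_i|\leq\sqrt dR$.
\end{proof}

\section{States Accessible Control}

We return to arbitrary admissible pairs and consider the $n$ dimensional plant and ORM
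\[
\dot x=A_mx+b(u-\theta^{*T}\phi),\qquad\dot x_m^o=A_mx_m^o+br,\qquad x_m^o(0)=x(0),
\]
where $A_m$ is Hurwitz, $b\neq0$ is known, and $u=r+\theta^T\phi$. Then $e^o=g*w$ with $g(t)=\ex{A_mt}b$. For $2\leq p\leq\infty$, let $G_p$ be the norm of $w\mapsto g*w$ as an operator from $L_2$ to $L_p$. In particular, $G_2$ is the $H_\infty$ norm of $(sI-A_m)^{-1}b$. Let $J_k(\Omega)$ and $J_*(\Omega)$ be the infima of $\sup\norm{e^o}_p$ subject to $D\leq\Omega$, over laws of memory $k$ and over all laws.

With the injection gain chosen as in \cite[Section IV]{gib13}, the CRM system is
\begin{equation}\label{crmn}
\dot x_m=A_mx_m+br+(A_m+\lambda I)e,\qquad\dot\theta=-\gamma\phi\,b^Te/|b|^2,\qquad e=x-x_m,\quad e(0)=0 .
\end{equation}

\begin{thm}\label{thm:n}
Let $2\leq p\leq\infty$. Then
\[
\lim_{\Omega\to\infty}\Omega J_k(\Omega)=\frac{R^2}2G_p\quad(1\leq k\leq d-3),\qquad
\lim_{\Omega\to\infty}\Omega^2J_*(\Omega)=\frac49\sqrt d\,R^3\norm g_p\quad(d\geq1).
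\]
The first limit is unchanged if only the laws \eqref{crmn} with $\gamma=2\lambda\kappa$ are allowed.
\end{thm}

\begin{proof}
In \eqref{crmn} we have $e=b\eta$, where $\dot\eta=-\lambda\eta+w$ and $\dot\theta=-\gamma\eta\phi$. Thus \eqref{energy} holds for $\eta$. With $\gamma=2\lambda\kappa$ it gives $D\leq\Omega$, $\lambda\norm\eta_2\leq R^2/(2\Omega)$ and $\norm\eta_\infty\leq R/\sqrt\gamma$. Hence $\norm\eta_p\to0$ as $\lambda\to\infty$, uniformly over admissible pairs. Since $e^o=\lambda g*\eta+b\eta+\dot g*\eta$, we obtain $J_k(\Omega)\leq R^2G_p/(2\Omega)$.

Lemmas~\ref{lem:key} and~\ref{lem:pulse} involve only $w$, so they remain valid. Let $\varphi:[0,\tau]\to\R^n$ be continuous with $\norm\varphi_{p'}\leq1$, where $p'$ is conjugate to $p$. Put $f(t)=\int_t^\tau g(t'-t)^T\varphi(t')dt'$. Then $\int fw=\int\varphi^Te^o\leq\norm{e^o}_p$, and Lemma~\ref{lem:key} gives $\Omega J_k(\Omega)\geq R^2\norm{f_\beta}_2/2$. As $\Omega\to\infty$ we have $\beta\to\infty$ and $f_\beta\to f$ in $L_2$. By duality, the supremum of $\norm f_2$ over $\tau$ and $\varphi$ is $G_p$. This proves the first limit.

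The law \eqref{ideal}, \eqref{qstar} has $\norm w_1\leq K$, so $J_*(\Omega)\leq K\norm g_p$. For the converse, use the pulses in the proof of Theorem~\ref{thm:all}. They end at $\tau=4d/(3\kappa)$ and make $|\int w|$ exceed any given number below $K$. They also satisfy $\norm w_1\leq\tau(R+\Omega\sqrt\tau)=O(1/\kappa)$. On $[\tau,\infty)$, the function $e^o-g\int w$ has $L_p$ norm at most $\tau\norm{\dot g}_p\norm w_1=O(\kappa^{-2})$. Therefore $J_*(\Omega)\geq K\norm g_{L_p[\tau,\infty)}-O(\kappa^{-2})$, which proves the second limit.
\end{proof}

\begin{rem}
One family of CRM designs is thus asymptotically optimal among laws of memory $d-3$, for every stable reference model and for all $p\in[2,\infty]$ at once. In this family $\gamma$ grows in proportion to the injection gain, which is the scaling advocated in \cite{gib13}.
\end{rem}

\section{Composite Control and Other Adaptive Systems}

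\subsection{Composite Control}

For the plant \eqref{plant} with scalar gains, the combined scheme of \cite{dua89} takes the form
\[
\dot\theta=-\gamma_1e\phi-\gamma_3(\theta-\hat\theta),\qquad\dot{\hat\theta}=-\gamma_2e_i\phi+\gamma_3(\theta-\hat\theta),
\]
where $e_i$ is a scalar identification error. The composite scheme of \cite{slo89,lav09} takes the form $\dot\theta=-\gamma_1e\phi-\gamma_2\varepsilon\psi$, where $\psi$ is the regressor passed through a first-order filter and $\varepsilon$ is a scalar prediction error. When the vector states start at zero, both have memory two by Lemma~\ref{lem:filter}, with an ORM or with a CRM.

Hence for $d\geq5$ no choice of these gains, even a time-varying one, gives a smaller $E$ than the classical law with the same $D$. In this worst-case sense, the improvement conjectured in \cite{lav09} does not occur. The statement does not exclude an improvement for particular or slowly varying regressors, and it does not cover least-squares gain matrices.

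Normalization, dead zones, leakage and projection on a ball centered at the origin change only the scalar coefficients in Lemma~\ref{lem:filter}. They do not increase the memory. Keeping a stack of $N$ recorded regressors, as in concurrent learning \cite{cho10}, increases it by at most $N$.

\subsection{Rotation Invariant Laws}

Definition~\ref{def:mem} restricts the form of a law. For laws that favor no direction in parameter space, this form follows from the number of states alone. Consider an adaptive law for \eqref{plant} given by
\[
\dot z=F(z,\phi,x,t),\qquad\theta=H(z),\qquad z\in\R^N,
\]
where $F$ is continuous and locally Lipschitz in $z$. We call it \emph{rotation invariant} if there is a continuous linear representation $U$ of $SO(d)$ on $\R^N$ such that, for every $Q\in SO(d)$,
\[
U(Q)z(0)=z(0),\qquad F(U(Q)z,Q\phi,x,t)=U(Q)F(z,\phi,x,t),\qquad H(U(Q)z)=QH(z).
\]

\begin{thm}\label{thm:iso}
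Let $d\geq7$. Every rotation invariant law with $N<d(d-1)/2$ has memory $d-3$. If it satisfies $D\leq\Omega$, then $E\geq R^2/(2a\Omega)$. In contrast, there are rotation invariant laws with $N=d(d+1)/2+3d+2$ for which $ED$ is arbitrarily small.
\end{thm}

\begin{proof}
We use a standard consequence of the Weyl dimension formula \cite{ful91}: for $d\geq7$, the only irreducible representations of $SO(d)$ of dimension less than $d(d-1)/2$ are the trivial and the defining representations. After a linear change of coordinates, $z$ therefore consists of invariant scalars and of vectors $v_1,\dots,v_k\in\R^d$ on which $Q$ acts by multiplication. Here $k<(d-1)/2$, so $k\leq d-3$. Invariance of $z(0)$ gives $v_i(0)=0$.

If a subspace has codimension at least two, it contains every vector that is fixed by all rotations fixing the subspace pointwise. The invariance of $F$ and $H$ therefore implies, at every state,
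\[
\dot v_i\in\spn\{v_1,\dots,v_k,\phi\},\qquad H(z)\in\spn\{v_1,\dots,v_k\}.
\]
Let $S(t)$ be the span of the $v_i(t)$, and let $W$ be the right side of \eqref{mem}. During $[t',t]$ the vector field is tangent to the linear subspace $\{z:v_1,\dots,v_k\in W\}$. By uniqueness, the solution stays in this subspace. Thus the law has memory $k$, and Theorem~\ref{thm:water} applies.

The law \eqref{crm}, \eqref{ls} with $q(t)=\ex{-2\kappa t}$ has the states $x_m$, $\chi$, $\psi$, $\hat\theta$, $\theta$ and the symmetric matrix $P$. It is rotation invariant, with $P\mapsto QPQ^T$. For $\lambda=\kappa\geq a$ and $\gamma=\kappa^2$, \eqref{lsb} gives $ED=O(\kappa^{-1/2})$.
\end{proof}

\section{Conclusions}

For certainty equivalence control with known input gain and arbitrary bounded regressors, the water-bed effect between tracking and parameter motion is an exact worst-case law for adaptive systems that store at most $d-3$ vectors. ORM and CRM systems meet it with equality. Under fast adaptation a CRM also halves the peak error, which is the most that such a system can do. With enough memory the dependence on the oscillation budget improves from $\Omega^{-1}$ to $\Omega^{-2}$, and least squares followed by a linear filter approaches the sharp constant. The results do not determine the optimal constants for an unknown input gain or for output feedback. We also do not know whether the bound on the number of states in Theorem~\ref{thm:iso} persists, up to a constant factor, without rotation invariance.

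\end{document}
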